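# Near-Optimal Differentially Private $F$-Tests for Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private tests of $k$ linear restrictions in the general linear model, where the design is fixed, arbitrary and itself private. We give a $\rho$-zCDP test that has the prescribed level on every design and needs no bounds on the covariates, the coefficients or the noise variance. Suppose that there are $O(k)$ nuisance coefficients, as when testing a linear relationship or a mixture in any dimension. Up to logarithmic factors, the test detects every alternative whose noncentrality, after deleting any $s\gtrsim1/\sqrt\rho$ individuals, is still at least
$$\sqrt k+\sqrt{\frac{\min(1,k/s)}{\rho}}+\frac1{s\rho}.$$
This rate is minimax over designs. For $s$ close to the sample size, it is also optimal on each single design with balanced leverage. The dimension may be proportional to the sample size. For Gaussian designs, we show that the optimal rate does not depend on the number of nuisance coefficients. Our tests are not efficient, and under a standard complexity assumption no polynomial-time test has the same guarantee on all designs.

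## 1 Introduction

Analysts use the $F$-test to decide whether a set of covariates matters, or whether several groups follow one regression. Its guarantees hold conditionally on the design. It has the stated level whatever the covariates are, and it has nothing to tune. With $k$ restrictions, it detects every alternative whose noncentrality is a large multiple of $\sqrt k$.

Alabi and Vadhan [AV22] sought a counterpart that protects both the covariates and the response of each individual. They perturbed clipped sufficient statistics and calibrated the resulting tests by a parametric bootstrap. For simple regression they proved that the private statistic has the classical limit, and they left the non-asymptotic analysis open. The bootstrap was later reported to be miscalibrated in some settings [WCA25].

Hung [Hun26] recently found the minimax rate for testing that all coefficients vanish, when the covariates are i.i.d., centered, sub-Gaussian and well conditioned. That paper asks what happens when only some coefficients are tested and the others are high-dimensional nuisance parameters. To our knowledge, optimal finite-sample power was not known in that setting, or for general fixed designs of growing dimension.

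### 1.1 Our Contributions

There are $n$ individuals and $r=q+k$ coefficients, of which $q$ are nuisance parameters. No private test can detect a signal carried by a few people. We therefore measure an alternative by $\eta_s^2$, the smallest noncentrality that remains after deleting at most $s$ individuals.

1. **A test for every design** (Theorem 5.1). Privacy and level hold with no condition on the design. Up to logarithms, the test has high power once
$$\eta_s^2\gtrsim\sqrt k+\sqrt{\min(1,r/s)/\rho}+1/(s\rho)$$
for some $s\gtrsim1/\sqrt\rho$. One of the logarithms is that of the numerical range of the design. Neither this range nor $s$ is an input.

2. **Comparison with the $F$-test** (Theorem 5.2). A simpler test has the power of the classical test, less an explicit loss in noncentrality. Suppose that leverage is balanced, $q=O(k)$, and the signal is spread over the sample. Then the loss is negligible once $k$ and $n\rho$ exceed a power of $\log n$. By contrast, on an orthogonal $\pm1$ design, the Gaussian mechanism applied to $X^Ty$ adds fluctuations of order $k^{3/2}/(n\rho)$ to the numerator sum of squares. These are negligible only when $n\rho\gg k$.

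3. **Optimality** (Theorem 6.1 and Corollary 6.2). For $q=O(k)$, the rate in item 1 is minimax over designs. For $s$ near $n$, it cannot be improved on any balanced design, even if the design and variance are public. This covers both problems of [AV22] in all dimensions $r\le n/4$.

4. **Hardness** (Theorem 6.3). The guarantee in item 1 cannot be met in polynomial time unless NP has randomized quasi-polynomial algorithms.

5. **Many nuisance parameters** (Theorem 7.1). For Gaussian designs with unknown covariance and $r\le cn$, the minimax rate does not depend on $q$. This answers the question of [Hun26] in the Gaussian linear model without sparsity.

All optimality claims are up to logarithmic factors. For arbitrary fixed designs with $q\gg k$, our upper and lower bounds need not match.

### 1.2 Overview of Techniques

Our test adds noise to the Hamming distance between the data and a set of typical null datasets. Privacy is immediate. The difficulty is to show that data from an alternative lie at distance $m\approx1/\sqrt\rho$ from that set.

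The usual argument shows that deleting $m$ rows hardly changes the statistic. This is false for general designs. In a design with many small groups, deleting the negative responses of one group creates a spurious signal, and deleting a whole group lowers the rank.

Instead, we compare two typical datasets directly. Least-squares residuals are orthogonal to the column space of the design. Lemma 5.3 shows that they are also nearly orthogonal to every *clipped* vector of that space. Consequently, two nearby typical datasets have close fits, even when their common rows do not determine a stable fit (Lemma 5.6). They also have comparable $F$-statistics (Proposition 5.7).

The errors in this comparison depend on the largest leverage. We reduce it with a filter based on submodular minimization. Changing one input row changes at most four rows of the filter's output in expectation, on every design.

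### 1.3 Other Related Work

**Private regression.** Sheffet [She17] and Brown et al. [BLMS26] study inference on single coefficients. Brown et al. [BHH+24], building on [BHS23], give stable filters for private least squares on fixed designs. Their guarantees require leverage below roughly $\epsilon^2$, and hence $n\gtrsim r/\epsilon^2$. Averaging over thresholds is an idea from those works. Our filter combines it with the principal partition of a submodular function [Fuj05], and its volume argument is related to [DV04].

**Private hypothesis testing.** The three-term rate first appeared in Narayanan's solution of private Gaussian mean testing [Nar22], following [CKM+20]. Hung reduces the dense global null to mean testing. Scores defined by distance to a set go back to [DL09]; see also [HKMN23]. Our lower bounds use the coupling method of [ASZ18] with Marton's inequality, as in [Kim26, Hun26]. Deriving hardness from the robustness of private algorithms follows [GH22]. The chaining step of Lemma 5.3 is in the style of [RV08].

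## 2 Preliminaries and Notation

The letters $C,c$ and the notation $O(\cdot)$ refer to positive absolute constants. We write $\psi_b(t)=\max(-b,\min(t,b))$ and apply $\psi_b$ to vectors coordinatewise.

### 2.1 Differential Privacy

A dataset consists of rows $(x_i,y_i)\in\mathbb R^r\times\mathbb R$ for $i\in[n]$. A *partial* dataset has rows only for a subset of $[n]$. The distance $d$ between two partial datasets, or between their designs, counts the indices at which they differ. This includes indices present in only one of them.

A mechanism is $\rho$-zCDP [BS16] if its output laws on datasets at distance 1 have Rényi divergence at most $a\rho$ at every order $a>1$. Adding $\mathcal N(0,\Delta^2/(2\rho))$ to a statistic of sensitivity $\Delta$ is $\rho$-zCDP. By Pinsker's inequality, the rejection probability of a $\rho$-zCDP test has sensitivity at most $\sqrt{\rho/2}$.

### 2.2 Probabilistic Tools

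We use standard tail bounds for Gaussian and chi-squared variables and for singular values of Gaussian matrices, along with the following facts.

1. **Matrix Chernoff** [Tro12]. Consider independent positive semidefinite $j\times j$ matrices of norm at most $\lambda$ whose sum has mean $a\,\mathrm{Id}$. The sum is $\succeq(a/2)\mathrm{Id}$ except with probability $je^{-a/(8\lambda)}$.
2. **Dual Sudakov** [LT91]. The unit ball of a Euclidean space can be covered by $\exp(C(\mathbb E\|g\|_*)^2/t^2)$ balls of radius $t$ in any norm $\|\cdot\|_*$. Here $g$ is standard Gaussian in that space.
3. **Dudley's bound and Gaussian concentration** [LT91]. Consider a centered Gaussian process with variances at most $a^2$ and covering numbers $N(t)$ in its $L^2$ metric. Its supremum is at most $C\int_0^\infty\sqrt{\log N(t)}\,dt+a\sqrt{2u}$ except with probability $e^{-u}$.
4. **Marton** [Mar86]. If $P$ is a product measure on $n$ coordinates, then any $Q$ can be coupled with $P$ at expected Hamming distance at most $\sqrt{n\,\mathrm{KL}(Q\|P)/2}$.

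## 3 Hypothesis Testing for Linear Regression

The model is $y=X\beta+\sigma z$ with $z\sim\mathcal N(0,\mathrm{Id})$, where $\beta\in\mathbb R^r$ and $\sigma>0$ are unknown. The null hypothesis is $\beta\in\omega_0$, for a given subspace $\omega_0$ of dimension $q=r-k<r$. The problems of [AV22] have the following forms with $p$ covariates.

- **Linear relationship.** All coefficients other than the intercept vanish. Here $k=p$ and $q=1$.
- **Mixtures.** Two labelled groups have equal coefficient vectors. The rows have the form $(x,0)$ or $(0,x)$, and $k=q=p$.

For a possibly partial design $X$, let $H$ and $H_0$ be the projections onto $V=X\mathbb R^r$ and $V_0=X\omega_0$. Put $H_1=H-H_0$ and
$$k(X)=\operatorname{rank}H_1,\qquad\nu(X)=\operatorname{rank}(\mathrm{Id}-H),\qquad\lambda(X)=\max\Big(\frac rn,\ \max_iH_{ii}\Big).$$
For a full-rank design with $n$ rows, $\lambda(X)$ is the largest leverage. With a pair $(X,y)$ we associate
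$$e=(\mathrm{Id}-H)y,\qquad v=H_1y,\qquad S^2=\frac{\|e\|^2}{\nu(X)},\qquad W(X,y)=\frac{\|v\|^2}{S^2}-k(X).$$
Thus $W=k(X)(F-1)$, where $F$ is the usual statistic. Primes denote the same objects for a second pair.

**Definition 3.1 (Trimmed Noncentrality).** For $s\ge0$,
$$\eta_s^2=\frac1{\sigma^2}\min_{|T|\le s}\ \min_{\beta_0\in\omega_0}\ \sum_{i\notin T}\langle x_i,\beta-\beta_0\rangle^2.$$

The classical noncentrality is $\eta_0^2$.

Given $\rho\in(0,1]$ and an auxiliary error probability $\delta\in(0,1/10]$, set
$$L=\log(n/\delta),\qquad m=\big\lceil16\sqrt{L/\rho}\,\big\rceil,\qquad\ell=C_0L^{3/2},$$
where the constant $C_0$ is fixed in Corollary 5.4. For our upper bounds we assume that
$$n\ge4r\quad\text{and}\quad n\ge CmL^3,\tag{1}$$
with $C$ large. Any private test with nontrivial power needs $n\gtrsim1/\sqrt\rho$.

## 4 Differentially Private Distance Tests

### 4.1 The Basic Test

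**Definition 4.1 (Regular Pair).** Let $\lambda\le1$ and $\mu=\ell\sqrt\lambda$. A pair $(X,y)$ is *$\lambda$-regular* if $S>0$ and:

- (R1) $\|e\|_\infty\le\ell S$ and $\|v\|_\infty\le\mu S$.
- (R2) $|\langle\psi_bu,e\rangle|\le(\mu S/b)\|\psi_bu\|^2$ for all $u\in V$ and $b>0$.
- (R3) $|\langle\psi_bu,v\rangle|\le(\mu S/b)\|\psi_bu\|^2$ for all $u\in V_0$ and $b>0$.

**Definition 4.2 (Score).** Fix a class $\mathcal X$ of designs with at least $n/2$ rows, and a threshold $w$ with $|w|=O(k+L)$. Let $\mathcal X(X)$ be the set of members of $\mathcal X$ within distance $m$ of $X$. Call $X^*\in\mathcal X(X)$ a *proxy* for $X$ if $\lambda(X^*)\le2\inf_{\mathcal X(X)}\lambda$.

A partial dataset $(X,y)$ is *acceptable* if either of the following holds:

- $\mathcal X(X)$ is empty.
- $(X,y)$ is within distance $m$ of a $\lambda(X^*)$-regular pair $(X^*,y^*)$ such that $X^*$ is a proxy for $X$ and $W(X^*,y^*)\le w$.

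Let $\mathcal A$ be the set of acceptable partial datasets, and define $\mathrm{Score}(D)=\min(m,d(D,\mathcal A))$.

For both classes $\mathcal X$ used below, $\mathcal A$ is semialgebraic, so the score is measurable.

> **Algorithm 1.** Input: $D$, $\rho$, $\delta$, and a level $\alpha\in[3\delta,1)$.
>
> 1. Let $\mathcal X$ be the class of full-rank designs with $n$ rows.
> 2. Let $1+w/k$ be the upper $(\alpha-2\delta)$-quantile of $F_{k,n-r}$.
> 3. Reject if $\mathrm{Score}(D)+\mathcal N(0,1/(2\rho))>m/2$.

### 4.2 Filtering the Design

For $R\ge2$ and $I\subseteq[n]$, let $G(I)=\log\det(\mathrm{Id}+R^2X_I^TX_I)$. This function is nonnegative, increasing and submodular. For $\tau>0$, the maximizers of $\tau|I|-G(I)$ are therefore closed under union. Let $I_\tau$ be the largest maximizer.

**Lemma 4.3.** For every design:

1. $n-|I_\tau|\le G([n])/\tau$.
2. If the nonzero singular values of $X_{I_\tau}$ are at least $1/R$, then its leverages are at most $2\tau$.
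3. If $d(D,D')=1$ and $\tau$ is uniform on $[\tau_0,2\tau_0]$, then the two filtered datasets are at expected distance at most 4.

*Proof.* (1) Compare $I_\tau$ with $[n]$.

(2) Write $I=I_\tau$. For $i\in I$, optimality gives $G(I)-G(I\setminus\{i\})\le\tau$. The matrix determinant lemma then gives
$$x_i^T(X_I^TX_I+R^{-2}\mathrm{Id})^{-1}x_i\le1-e^{-\tau}\le\tau.$$
On the row space of $X_I$, removing $R^{-2}\mathrm{Id}$ at most doubles this quadratic form.

(3) Let $i$ be the changed row, and let $I^-_\tau$ be the largest maximizer among subsets of $[n]\setminus\{i\}$. The objective is supermodular, and its value at $I^-_\tau$ is at least its value at $I^-_\tau\cap I_\tau$. Hence $I^-_\tau\cup I_\tau$ is a maximizer, so $I^-_\tau\subseteq I_\tau$.

Let $\Phi(\tau)$ and $\Phi^-(\tau)$ be the two optimal values. They are piecewise linear, with slopes $|I_\tau|$ and $|I^-_\tau|$. Since $G$ is increasing, $0\le\Phi-\Phi^-\le\tau$. Therefore
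$$\int_{\tau_0}^{2\tau_0}|I_\tau\setminus I_\tau^-|\,d\tau\le2\tau_0.$$
The same holds for $D'$, with the same set $I^-_\tau$. ∎

> **Algorithm 2.** Input: $D$, $\rho$, and a level $\alpha\le1/2$.
>
> 1. Set $\delta=\alpha/(20n)$ and $w=C(\sqrt{kL}+L)$. Let $\mathcal X$ contain all designs with at least $n/2$ rows.
> 2. For each $\tau_0=2^{-i}$ and $R=2^{2^j}$ with $0\le i,j\le\lceil\log_2n\rceil$, average $\mathrm{Score}(D_{I_\tau})$ over $\tau\in[\tau_0,2\tau_0]$.
> 3. Let $\mathrm{Score}^*$ be the maximum of these averages and $\mathrm{Score}(D)$.
> 4. Reject if $\mathrm{Score}^*+\mathcal N(0,8/\rho)>m/2$.

**Lemma 4.4.** Algorithms 1 and 2 are $\rho$-zCDP.

*Proof.* The score is 1-Lipschitz for $d$. By Lemma 4.3, each average has sensitivity at most 4, and so does $\mathrm{Score}^*$. Both algorithms are therefore post-processings of Gaussian mechanisms. ∎

## 5 Significance and Power of the Differentially Private Tests

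Let $R(X)$ be the least $R\ge2$ such that every submatrix formed by at least $n/2$ rows of $X$ has all its *nonzero* singular values in $[1/R,R]$. This number is finite for every design.

**Theorem 5.1.** Assume (1). Algorithm 2 has level at most $\alpha$ on every design. Its power is at least $1-\alpha$ whenever, for some $s\in[Cm,n]$,
$$\eta_s^2\ge CL^4\left(\sqrt k+\sqrt{\frac{\Lambda_s}{\rho}}+\frac1{s\rho}\right),\qquad\text{where }\ \Lambda_s=\min\left(\lambda(X),\frac{r\log R(X)}s\right).$$

**Theorem 5.2.** Assume (1). Algorithm 1 has level at most $\alpha$ on every design. Let $X$ have full rank, let $\gamma\in(0,1)$ and $s\ge Cm/\gamma^2$, and suppose that
$$t:=(1-\gamma)\eta_s^2-\frac C{\gamma^3}\left(L+mL^3\sqrt{\lambda(X)}+\frac{m^2L^3}s\right)\ge0.\tag{2}$$
Then the power of Algorithm 1 is at least that of the level-$(\alpha-2\delta)$ $F$-test at noncentrality $t$, minus $4\delta$.

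We begin by showing that Gaussian noise is regular. We next compare two regular datasets by a deterministic argument. The theorems are proved at the end of the section.

### 5.1 Orthogonality After Clipping

**Lemma 5.3.** Let $U\subseteq\mathbb R^n$ be a subspace whose projection has diagonal entries at most $\lambda\in[1/n,1]$. Let $e$ be a centered Gaussian vector in $U^\perp$ with covariance $\preceq\mathrm{Id}$. With probability at least $1-\delta$,
$$|\langle\psi_bu,e\rangle|\le\frac{C\sqrt\lambda\,L^{3/2}}b\,\|\psi_bu\|^2\qquad\text{for all }u\in U\text{ and }b>0.$$

*Proof.* By homogeneity we may take $b=1$. Write $\psi=\psi_1$. If $\|u\|_\infty\le1$, the left side is zero. Otherwise, since $\|u\|_\infty^2\le\lambda\|u\|^2$,
$$n\ge\|\psi u\|^2\ge\|u\|^2/\|u\|_\infty^2\ge1/\lambda.$$
Fix $N\in[1/\lambda,2n]$. We show that, except with probability $\delta/(2n)$,
$$\langle\psi u,e\rangle\le CN\sqrt\lambda\,L^{3/2}\quad\text{for all }u\in U\text{ with }\|\psi u\|^2\le N.\tag{3}$$
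Symmetry and a union bound over dyadic $N$ then give the lemma.

*Step 1: Splitting $u$.* Let the columns of $O$ be an orthonormal basis of $U$, and let $o_i$ be the rows of $O$. Put $J=\max(1,\lfloor1/(24\lambda L)\rfloor)$, so that $1/J\le48\lambda L$. There is a partition of $[n]$ into blocks $B_1,\dots,B_J$ such that
$$M_j:=\sum_{i\in B_j}o_io_i^T\succeq\frac{\mathrm{Id}}{2J}\qquad\text{for all }j.$$
This is trivial for $J=1$. Otherwise, by matrix Chernoff, a random partition fails with probability at most $n^2e^{-3L}<1$.

For $i\in B_j$, let $c_i=OM_j^{-1}o_i\in U$. For every block, every $u\in U$ and all scalars $a_i$,
$$u=\sum_{i\in B_j}u_ic_i,\qquad\Big\|\sum_{i\in B_j}a_ic_i\Big\|^2\le2J\sum_{i\in B_j}a_i^2.$$
Given $u$ as in (3), choose a block with $\sum_{i\in B_j}\psi(u_i)^2\le N/J$. Put $g=\sum_{i\in B_j}\psi(u_i)c_i$ and $f=u-g$. Then $\|g\|^2\le2N$. At most $N/J$ coordinates in the block are clipped, so $f$ is a linear combination of at most $N_0=\lceil48\lambda LN\rceil$ of the vectors $c_i$.

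*Step 2: Discretizing $f$.* The vector $f$ may be arbitrarily large. However, with $M=1+\sqrt{2N}$,
$$\psi(f+g)=\psi(\psi_Mf+g).$$
For each of the $n^{N_0}$ tuples of vectors $c_i$, classify their combinations $f$ by the signs of $f_i-j/n$, over $i\in[n]$ and integers $|j|\le n(M+1)$. A family of $h$ affine functions on $\mathbb R^{N_0}$ has at most $(2h+1)^{N_0}$ sign vectors. Choosing one representative per class gives a set $\mathcal F\subset U$ with
$$\log|\mathcal F|\le CN_0L\le C\lambda NL^2.$$
If $f^\circ$ represents $f$, then $\|\psi u-\psi(f^\circ+g)\|_\infty\le1/n$. Hence $\|\psi(f^\circ+g)\|^2\le4N$, and replacing $u$ by $f^\circ+g$ changes the left side of (3) by at most $\|e\|_\infty$. Except with probability $\delta/(4n)$, this is at most $C\sqrt L$. That is within the bound in (3), because $N\sqrt\lambda\ge1$.

*Step 3: Chaining over $g$.* Fix $f^\circ\in\mathcal F$. Consider all $g\in U$ with $\|g\|^2\le2N$ and $\|\psi(f^\circ+g)\|^2\le4N$. Because $e\perp U$,
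$$Z_g:=\langle\psi(f^\circ+g),e\rangle=-\langle(\mathrm{id}-\psi)(f^\circ+g),e\rangle.$$
The first expression shows that $\operatorname{Var}Z_g\le4N$. In the second, the vector paired with $e$ has at most $4N$ nonzero coordinates, and $\mathrm{id}-\psi$ is 1-Lipschitz. Thus
$$\operatorname{Var}(Z_g-Z_{g'})\le8N\|g-g'\|_\infty^2.$$

By dual Sudakov, the $\ell_\infty$ covering number of the index set at radius $t$ has logarithm at most $CN\lambda L/t^2$. For $t<1/n$ we use the volume bound $n\log(C\sqrt n/t)$ instead. The diameter is at most $4\sqrt n$, so Dudley's integral is at most $C\sqrt N\cdot\sqrt{N\lambda L}\cdot L$. Concentration and a union bound over $\mathcal F$ add
$$C\sqrt{N(\log|\mathcal F|+L)}\le CN\sqrt\lambda\,L,$$
with failure probability at most $\delta/(4n)$. This proves (3). ∎

**Corollary 5.4.** Assume (1), with $C_0$ large enough. If $X$ has at least $n/2$ rows and $z\sim\mathcal N(0,\mathrm{Id})$, then with probability at least $1-\delta$ the pair $(X,z)$ is $\lambda(X)$-regular and has $S\in[1/2,2]$.

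*Proof.* The bound on $S$ follows from $\nu(X)\ge n/4\ge CL$. Property (R1) follows from $\operatorname{Var}e_i\le1$ and $\operatorname{Var}v_i\le\lambda(X)$. For (R2) and (R3), apply Lemma 5.3 to $(V,e)$ and to $(V_0,v)$. Give each of these four events failure probability $\delta/4$. ∎

The next lemma lets us change the nuisance coefficients inside a clipped vector.

**Lemma 5.5.** Suppose that $\|v\|_\infty\le\mu$ and that $|\langle\psi_bu,v\rangle|\le(\mu/b)\|\psi_bu\|^2$ for all $u\in V_0$. If $a-a'\in V_0$, then
$$|\langle v,\psi_ba-\psi_ba'\rangle|\le\frac{11\mu}b\left(\|\psi_ba\|^2+\|\psi_ba'\|^2\right).$$

*Proof.* Let $A$ be the sum in parentheses, and let $u=a-a'$. Then $\|\psi_bu\|^2\le2A$, so $|\langle v,\psi_bu\rangle|\le2\mu A/b$. A coordinate of $\psi_ba-\psi_ba'-\psi_bu$ vanishes unless one of the three vectors is clipped there. There are at most $3A/b^2$ such coordinates, and each contributes at most $3b\mu$ to the inner product with $v$. ∎

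### 5.2 Stability of Least Squares Among Regular Datasets

**Lemma 5.6.** Let $(X,y)$ and $(X',z)$ be $\lambda$-regular pairs with at least $n/2$ rows each. Suppose that the designs agree on a set $I$, that each has at most $2m$ other rows, and that $(y-z)_I$ lies in the column space $V_I$ of $X_I$. Put $\Delta=(e-e')_I$ and $\bar S=\max(S,S')$. Then for every $b\ge4\mu\bar S$,
$$\|\psi_b\Delta\|^2\le16mb\ell\bar S,\qquad\|\Delta-\psi_b\Delta\|_1\le8m\ell\bar S.\tag{4}$$
Moreover,
$$|S^2-S'^2|=O(m\ell^2\bar S^2/n).\tag{5}$$

*Proof.* Any $u\in V_I$ extends to a vector in $V$. Apply (R2) to the extension, and use (R1) on the rows outside $I$. Since $\mu\le\ell$,
$$|\langle\psi_bu,e_I\rangle|\le\frac{\mu\bar S}b\|\psi_bu\|^2+4mb\ell\bar S.\tag{6}$$
Extending $u$ to $V'$ instead gives the same bound for $e'_I$.

Now $\Delta\in V_I$. For $b\ge4\mu\bar S$, the two bounds give
$$\|\psi_b\Delta\|^2+b\|\Delta-\psi_b\Delta\|_1=\langle\psi_b\Delta,e_I-e'_I\rangle\le\tfrac12\|\psi_b\Delta\|^2+8mb\ell\bar S,$$
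which proves (4).

For (5), take $b=4\ell\bar S$, so that $\psi_b\Delta=\Delta$. By (4) and (6),
$$\|e_I\|^2-\|e'_I\|^2=\langle\Delta,e_I+e'_I\rangle=O(m\ell^2\bar S^2).$$
The rows outside $I$ contribute at most the same order. Finally, $\nu(X)$ and $\nu(X')$ are at least $n/4$ and differ by $O(m)$. ∎

**Proposition 5.7.** Assume (1). Let $(X,y)$ and $(X',\theta+z)$, with $\theta\in V'$, have at least $n/2$ rows each and be at distance at most $2m$. Suppose that:

- $\lambda(X),\lambda(X')\le\lambda\le1$, and both $(X,y)$ and $(X',z)$ are $\lambda$-regular.
- $S'\in[1/2,2]$, where primes refer to $(X',z)$.
- $W(X,y)\le w$.

Let $\gamma\in(0,1)$ and $b\ge C\mu/\gamma$. Let $\theta^\circ$ minimize $\|\psi_b(\cdot)\|^2$ over $\theta+V_0'$, and let $E$ be the minimum. Then, with $\Gamma=mb(b+\ell)$,
$$\|v'\|^2+2\langle v',\psi_b\theta^\circ\rangle+(1-\gamma)E\le(k(X')+w)S'^2+C\Gamma/\gamma.$$

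The minimum is attained, because choosing the clipped coordinates reduces it to finitely many least-squares problems.

*Proof.* Let $I$ be the set of common rows, so that Lemma 5.6 applies. By (1) and (5), $\bar S\le3$. Put
$$\kappa=\mu/b,\qquad g=(v-v')_I,\qquad a=g+\Delta.$$
Then $g\in V_I$ and $\|g\|_\infty\le6\mu\le b/2$.

Since $y=\theta+z$ on $I$, we have $a=(\theta-H_0y+H_0'z)_I$. Write $H_0y=X\beta_0$ with $\beta_0\in\omega_0$. Then $a$ is the restriction to $I$ of
$$a'=\theta-X'\beta_0+H_0'z\in\theta+V_0'.$$
Set $A=\|\psi_ba'\|^2$. Then $A\ge E$ and $A-2mb^2\le\|\psi_ba\|^2\le A$.

*Step 1: The length of $g$.* Since $\psi_bg=g$, we have $|\psi_ba-g|\le2|\psi_b\Delta|$ coordinatewise. So (4) gives $\|\psi_ba-g\|^2=O(\Gamma)$, and
$$(1-\gamma/2)A-O(\Gamma/\gamma)\le\|g\|^2\le2A+O(\Gamma).\tag{7}$$

*Step 2: The inner product of $g$ and $v'$.* Write $g=\psi_ba+(a-\psi_ba)-\Delta$, and take the three terms in turn.

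For the first, Lemma 5.5 and (R1) on the rows outside $I$ give
$$\langle v'_I,\psi_ba\rangle=\langle v',\psi_b\theta^\circ\rangle+O(\kappa A+\Gamma).$$

For the second, $\|g\|_\infty\le b/2$ and (4) give
$$\|a-\psi_ba\|_1\le\|\Delta-\psi_{b/2}\Delta\|_1=O(m\ell).$$
This term therefore contributes $O(\mu m\ell)=O(\Gamma)$.

For the third, we use the identity
$$\langle v'_I,\Delta\rangle=\langle v_I,e_I\rangle-\langle v'_I,e'_I\rangle-\langle g,e_I\rangle.$$
Since $v\perp e$ and $v'\perp e'$, the first two products are $O(m\mu\ell)$. By (6) and (7), the last is $O(\kappa A+\Gamma)$. Altogether,
$$\langle v'_I,g\rangle=\langle v',\psi_b\theta^\circ\rangle+O(\kappa A+\Gamma).\tag{8}$$

*Step 3: Comparing the numerators.* We have $\|v\|^2\ge\|v'_I+g\|^2$ and $\|v'_I\|^2\ge\|v'\|^2-O(m\mu^2)$. Since $\kappa\le\gamma/C$, (7) and (8) give
$$\|v\|^2\ge\|v'\|^2+2\langle v',\psi_b\theta^\circ\rangle+(1-\gamma)E-O(\Gamma/\gamma).$$

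On the other hand, $\|v\|^2\le(k(X)+w)S^2$. It remains to replace $k(X)$ and $S$ by their primed versions. Note that $\Gamma\ge m\ell^2\sqrt\lambda$.

The vectors of $V$ that vanish on $I$ form a space of dimension at most $\sum_{i\notin I}H_{ii}\le2m\lambda$. The same holds for $V_0$, $V'$ and $V_0'$. Hence $|k(X)-k(X')|=O(m\lambda)=O(\Gamma)$.

Also $(k+L)/n\le\lambda+n^{-1/2}\le2\sqrt\lambda$. So (5) gives $(k+|w|)\,|S^2-S'^2|=O(\Gamma)$. ∎

### 5.3 From Stability to Significance and Power

**Lemma 5.8.** Assume (1), and let $z$ be standard Gaussian.

1. Under the null hypothesis, on any partial design,
$$\mathbb P[\mathrm{Score}>0]\le\delta+\sup_{X^*\in\mathcal X}\mathbb P[W(X^*,z)>w].$$
2. Let $X\in\mathcal X$, and let $\gamma,s,t$ be as in Theorem 5.2. For any $h$ in the range of $H_1$ with $\|h\|^2=t$,
$$\mathbb P[\mathrm{Score}=m]\ge\mathbb P[W(X,h+z)>w]-3\delta.$$

*Proof.* The score is unchanged by rescaling the responses, so we take $\sigma=1$.

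(1) If $\mathcal X(X)$ is empty, the score is zero. Otherwise fix a proxy $X^*$, depending only on $X$. Put $y^*=X^*\beta+z$, using the same noise as in the data on shared indices. This pair is within distance $m$ of the data, and it has the same $e$ and $v$ as $(X^*,z)$. Now apply Corollary 5.4.

(2) We prove the claim with $1-5\gamma$ in place of $1-\gamma$ in (2), for $\gamma<1/5$. Rescaling $\gamma$ then gives the statement.

Rename the true design $X'$, and set
$$\theta=X'\beta,\qquad\lambda=\min(1,2\lambda(X')),\qquad b=\max(\eta_s/\sqrt s,\ C\mu/\gamma).$$
Let $\theta^\circ$, $E$ and $\Gamma$ be as in Proposition 5.7. They are not random.

If $\theta^\circ$ has more than $s$ clipped coordinates, then $E\ge sb^2\ge\eta_s^2$. Otherwise $E\ge\eta_s^2$ by Definition 3.1. Also, $s\ge Cm/\gamma^2$ and the AM–GM inequality give
$$C\Gamma/\gamma\le2\gamma\eta_s^2+O\!\left(\gamma^{-3}\big(m\ell^2\sqrt\lambda+m^2\ell^2/s\big)\right).\tag{9}$$

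Except with probability $3\delta$, the conclusion of Corollary 5.4 holds for $(X',z)$, and
$$2\langle v',\psi_b\theta^\circ\rangle\ge-\gamma E-2L/\gamma,\qquad2\langle v',h\rangle\le\gamma t+2L/\gamma.$$
Suppose that these events hold and that the score is less than $m$. Then the data are within distance $m$ of an acceptable dataset $(X'',y'')$, and $X'\in\mathcal X(X'')$. By Definition 4.2, the data are within distance $2m$ of a $\lambda$-regular pair $(X,y)$ with $\lambda(X)\le\lambda$ and $W(X,y)\le w$.

Proposition 5.7 now gives
$$\|v'+h\|^2\le(k(X')+w)S'^2+\Big[(1+\gamma)t-(1-2\gamma)\eta_s^2+C\Gamma/\gamma+4L/\gamma\Big].$$
By (9) and the definition of $t$, the bracket is at most zero. Thus $W(X',h+z)\le w$. ∎

*Proof of Theorem 5.2.* The added noise exceeds $m/2$ in a given direction with probability at most $\delta$. By Lemma 5.8, the level is at most $\delta+(\alpha-2\delta)+\delta$. The event $W(X,h+z)>w$ is exactly rejection by the $F$-test at noncentrality $t$, which gives the power bound. ∎

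*Proof of Theorem 5.1.* Chi-squared tail bounds give the following for every design in $\mathcal X$. First, $\mathbb P[W(X,z)>w]\le\delta$. Second, $\mathbb P[W(X,h+z)>w]\ge1-\delta$ when $h$ is in the range of $H_1$ and $\|h\|^2\ge Cw$. The added noise exceeds $m/4$ in a given direction with probability at most $\delta$.

*Level.* The filter reads only the design, so filtered null data are again null data. By Lemma 5.8, each of the at most $n$ quantities maximized in Algorithm 2 has expectation at most $2\delta m$. By Markov's inequality, the level is at most $8n\delta+\delta\le\alpha$.

*Power.* It suffices to find one of these quantities with expectation at least $(1-4\delta)m$. That quantity exceeds $3m/4$ except with probability $16\delta$, and $17\delta\le\alpha$.

Put $\Lambda=r\log R(X)/s$. If $\lambda(X)\le28\Lambda$, apply Lemma 5.8 with $\gamma=1/2$ to the unfiltered data.

Otherwise $28\Lambda<1$, so the grid contains some $\tau_0\in[14\Lambda,28\Lambda]$ and some $R\in[R(X),R(X)^2]$. For this $R$ we have $G([n])\le7r\log R(X)$. By Lemma 4.3, for every $\tau\in[\tau_0,2\tau_0]$ the filter removes at most $s/2$ rows and leaves a design with $\lambda(X_{I_\tau})=O(\Lambda)$. The $(s/2)$-trimmed noncentrality on that design is at least $\eta_s^2$. Apply Lemma 5.8 to it with $\gamma=1/2$, and average over $\tau$. ∎

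## 6 Lower Bounds

### 6.1 Statistical Lower Bounds

**Theorem 6.1.** Let $X$ be any full-rank design with $n\ge2$ rows, and let $n_1$ be the number of rows with $(H_1)_{ii}>0$. Let $s\le ck/(\lambda(X)\log^3n)$. No $\rho$-zCDP test of level $1/10$ has power at least $1/2$ against every alternative with
$$\eta_s^2\ge c\left(\sqrt k+\sqrt{\frac k{n_1\rho}}+\frac1{n_1\rho}\right).$$
This holds even if $X$ and $\sigma=1$ are public.

*Proof.* Put $K=\max(1,1/(n_1\rho))$ and $t=\max(\sqrt{kK},K)/100$. Let $v=H_1g$ with $g$ standard Gaussian, and take the mean vector to be $\sqrt{t/k}\,v$.

*The prior lies mostly in the alternative.* By Lemma 5.3, with probability at least $0.9$ we have $\|v\|^2\ge c_0k$, and $v$ satisfies the hypotheses of Lemma 5.5 with $\mu=C\sqrt{\lambda(X)}\log^{3/2}n$. Work on this event and put $b=88\mu$, so that $\psi_bv=v$.

Suppose that some $a\in v+V_0$ had $\|\psi_ba\|^2<\|v\|^2/2$. Lemma 5.5 would give $\langle v,\psi_ba\rangle\ge\frac34\|v\|^2$, contradicting Cauchy–Schwarz. Hence, for all $a\in v+V_0$ and $|T|\le s$,
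$$\sum_{i\notin T}a_i^2\ge\|v\|^2/2-sb^2\ge c_0k/4.$$
It follows that $\eta_s^2\ge c_0t/4$.

*The prior cannot be detected.* The responses have law $P=\mathcal N(0,\mathrm{Id})$ when $\beta=0$, and law $Q=\mathcal N(0,\mathrm{Id}+(t/k)H_1)$ under the prior. We have
$$\mathrm{KL}(Q\|P)=\frac k2\left(\frac tk-\log\Big(1+\frac tk\Big)\right)\le\min(t,t^2/k)\le K/100.$$
The responses outside the $n_1$ rows are independent standard Gaussians under both laws, so we can integrate them out. For the rejection probability $\phi$, the inequalities of Pinsker and Marton give
$$\mathbb E_Q\phi-\mathbb E_P\phi\le\min(1,\sqrt{n_1\rho})\sqrt{\mathrm{KL}(Q\|P)}.\tag{10}$$
Thus $\mathbb E_Q\phi\le0.2$. The claimed power would give $\mathbb E_Q\phi\ge0.45$. ∎

**Corollary 6.2.** Let $q=O(k)$, and let $Cm\le s\le cn/\log^3n$. Up to powers of $\log n$, the smallest detectable value of $\eta_s^2$ is as follows.

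1. Over all designs with $R(X)\le n$, it is
$$\sqrt k+\sqrt{\min(1,k/s)/\rho}+1/(s\rho).$$
2. On each full-rank design with $\lambda(X)=O(r/n)$, for $s=cn/\log^3n$, it is
$$\sqrt k+\sqrt{k/(n\rho)}+1/(n\rho).$$

*Proof.* Theorem 5.1 gives both upper bounds. Theorem 6.1 gives the second lower bound, since $n_1\le n$.

For the first, repeat each standard basis vector of $\mathbb R^r$ exactly $j=\lceil Cs\log^3n/k\rceil$ times, and set the remaining rows to zero. Then $\lambda(X)=1/j$, $R(X)\le n$ and $n_1=O(k+s\log^3n)$. Theorem 6.1 gives the claim when $s\ge k$. When $s<k$, it gives $\sqrt k+1/\sqrt\rho$ up to logarithms, and $1/(s\rho)\le1/\sqrt\rho$. ∎

### 6.2 A Computational Lower Bound

Given a system of linear equations over $\mathbb Q$ of size $N$, let $\mathrm{OPT}$ be the least number of equations whose removal makes it solvable. Arora et al. [ABSS97] show that approximating $\mathrm{OPT}$ within $2^{\log^{1/2-\epsilon}N}$, for any fixed $\epsilon>0$, is NP-hard under quasi-polynomial reductions. Below, an algorithm accesses its real inputs through their binary digits.

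**Theorem 6.3.** Suppose that a randomized polynomial-time algorithm, given $\rho$, is $\rho$-zCDP and has the guarantees of Theorem 5.1 for the mixture problem with $\alpha=1/10$. Then $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog}N})$.

*Proof.* Take a system $Au=a$ in $p-1$ unknowns, and an integer $1\le j\le N$. Build a mixture instance as follows.

- The first group has covariates $(A_i,-a_i)$ and coefficient vector zero.
- The second group has $N$ individuals with covariates $(0,\dots,0,1)$, and coefficient vector $(0,\dots,0,K)$.

Set $\sigma=1$ and $\rho=(10j)^{-2}$. Add polynomially many rows with zero covariates so that (1) holds, and sample the responses. The least number of rows whose mean is missed by a common coefficient vector is $\mathrm{OPT}$.

If $\mathrm{OPT}\le j$, the data can be coupled with null data at distance at most $j$. The test then rejects with probability at most $0.1+j\sqrt{\rho/2}\le0.2$.

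Now let $s=Cm=O(j\sqrt{\log N})$, and suppose that $\mathrm{OPT}>s$. Then $\eta_s^2/K^2$ is a positive rational number of polynomial bit length that does not depend on $K$. For $K=2^{\operatorname{poly}(N)}$ the condition of Theorem 5.1 holds, and the test rejects with probability at least $0.9$.

Repeating the test for each $j$ approximates $\mathrm{OPT}$ within $O(\sqrt{\log N})$. ∎

These instances have very strong signals and worst-case designs. The theorem does not rule out efficient tests for restricted designs.

## 7 Many Nuisance Parameters in Gaussian Designs

Let the rows $x_i$ be i.i.d. $\mathcal N(0,\Sigma)$, with $\Sigma\succ0$ unknown. Put $\xi=\min_{\beta_0\in\omega_0}\|\Sigma^{1/2}(\beta-\beta_0)\|/\sigma$. In this section, level and power are averaged over the design. These designs are stable under deletion, which allows a direct argument.

**Theorem 7.1.** Assume (1) and $n\ge Cr$. Put
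$$\Psi=\sqrt k+\sqrt{k/(n\rho)}+1/(n\rho).$$
There is a $\rho$-zCDP test of level $2\delta$ whose power is at least $1-2\delta$ whenever $n\xi^2\ge CL^3\Psi$. No $\rho$-zCDP test of level $1/10$ has power at least $1/2$ against all alternatives with $n\xi^2\ge c\Psi$.

*Proof.* *Upper bound.* After deleting the rows in $T$, let $\mathrm{RSS}_T$ be the residual sum of squares and let $N_T$ be the numerator sum of squares. Put
$$w=C\left(\sqrt{kL}+L+mL\sqrt{(k+L)/n}+m^2L^2/n\right)=O(L^3\Psi).$$
Run step 3 of Algorithm 1, with $\mathcal A$ replaced by the set of full datasets satisfying
$$(n-r)N_T\le(k+w)\,\mathrm{RSS}_T\qquad\text{for all }|T|\le m.$$
A dataset that violates this inequality for every such $T$ has score $m$.

For the analysis, change coordinates so that $\sigma=1$ and $X=[X_0,X_1]$ is standard Gaussian, with $V_0$ the column space of $X_0$. The ranges of $H$ and $H_1$ are uniformly distributed subspaces. With $e$ and $v$ computed from $z$, Gaussian tail bounds give the following for all $|T|\le m$, except with probability $\delta/2$:
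$$\|H_{TT}\|\le\tfrac12,\qquad\|(H_1)_{TT}\|\le\frac{C(k+mL)}n,\qquad\|e\|_\infty^2\le CL,\qquad\|v\|_\infty^2\le\frac{CL(k+L)}n.$$
The other tail bounds below are taken with total failure probability $\delta/2$.

Deleting $T$ lowers the residual sum of squares by $e_T^TAe_T$, where $A=(\mathrm{Id}-H_{TT})^{-1}$. The same formula holds for the null model, with residual $e+v$ and $A_0=(\mathrm{Id}-(H_0)_{TT})^{-1}$. Both matrices have norm at most 2, and $A-A_0=A(H_1)_{TT}A_0$. Subtracting the two formulas gives
$$\big|N_T(z)-\|v\|^2\big|\le C\left(mL\sqrt{(k+L)/n}+m^2L^2/n\right).$$
Also $\|v\|^2=k+O(\sqrt{kL}+L)$ and $\mathrm{RSS}_T/(n-r)=1+O(\sqrt{L/n}+mL/n)$. Therefore
$$|(n-r)N_T(z)/\mathrm{RSS}_T-k|\le w\qquad\text{for all }|T|\le m.$$
In particular, null data lie in $\mathcal A$.

Under an alternative, $y=\xi g+z$ modulo $V_0$, where $g\in V$ is standard Gaussian and independent of $(X_0,z)$. The signal does not change $\mathrm{RSS}_T$. Let $P_T$ be the null residual projection after deleting $T$. The deletion formula and polarization give $\|P_Tg\|^2\ge n/2$ and $|\langle P_Tg,z\rangle|\le C(\sqrt{nL}+mL)$. Hence
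$$N_T(y)-N_T(z)=\xi^2\|P_Tg\|^2+2\xi\langle P_Tg,z\rangle\ge n\xi^2/4-Cw.$$
So the score is $m$ when $n\xi^2\ge Cw$. The added noise contributes at most $\delta$ to each error probability.

*Lower bound.* We use the prior of [ITV10]. Put $K=\max(1,1/(n\rho))$ and $t=\max(\sqrt{kK},K)/300$, so that $t\le n/300$. Take $\Sigma=\mathrm{Id}$ and zero nuisance coefficients. Let the tested coefficients be independent random signs times $\sqrt{t/(nk)}$, and let $\sigma^2=1-t/n$. Then $n\xi^2\ge t$.

Let $Q$ be the resulting law of the dataset, and let $P$ be its law when $\beta=0$ and $\sigma=1$. Convexity gives $\mathrm{KL}(Q\|P)\le t$.

Now suppose that $t\le k$. The inner product $u$ of two independent draws of $\beta$ is sub-Gaussian with variance proxy $t^2/(n^2k)$. The second moment of the likelihood ratio is $\mathbb E(1-u)^{-n}$. Therefore
$$\mathrm{KL}(Q\|P)\le\log\mathbb E e^{nu+nu^2}\le\tfrac12\log\mathbb Ee^{2nu}+\tfrac12\log\mathbb Ee^{2nu^2}\le3t^2/k.$$
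In all cases $\mathrm{KL}(Q\|P)\le3\min(t,t^2/k)\le K/100$. Since $P$ is a product over rows, (10) applies with $n_1=n$ and gives $\mathbb E_Q\phi\le0.2$. ∎

## 8 Conclusion

A private $F$-test can be valid on every fixed design without bounds on the data. When $q=O(k)$, which includes linear relationships and mixtures, its optimal detection threshold is now known up to logarithmic factors. For Gaussian designs, the restriction on $q$ is not needed.

The optimal rate for arbitrary fixed designs with $q\gg k$ remains open. We have assumed Gaussian errors, and we have not optimized constants or logarithms. In view of Theorem 6.3, practical versions of these tests will need further assumptions on the design or the signal.
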